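# Pruning and Packet Errors Can Drive Federated Learning Uphill: A Tight Growth Rate for Fixed Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether the gradient-norm guarantee of pruned wireless federated learning (FL) can be improved to a guarantee on the loss. We consider a common smooth non-convex loss, fixed pruning masks and weights bounded in mean square. Packet errors are independent with rates at most 1/2, no user has far fewer samples than average, and each weight is kept by at least a third of the users. Then neither pruning nor packet errors alone can make the excess loss accumulate. Together they can. Starting from a global minimizer, the expected loss can grow linearly in the number of rounds until it reaches the order of its trivial upper bound. We determine the worst-case growth rate, over all model dimensions, up to a constant factor. For $I$ equal users with pruning rate $\rho$, packet error rate $q$ and learning rate $\eta$, it is proportional to $\eta^2\rho q/I$. The lower bound comes from a loss that acts as a ratchet, and whose average squared gradient stays below the known error floor.

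## I. Introduction

Wireless FL saves computation and airtime by pruning local models, and it discards gradients that arrive in error. To allocate resources, a designer needs to know what these two impairments cost in learning performance. The usual measure is an error floor that does not depend on the length of training.

Several works have derived such floors. Chen *et al.* in [2] treated packet errors for strongly convex losses, and Liu *et al.* in [3] treated pruning. Ren *et al.* in [1] covered both for non-convex losses. They bounded the average squared gradient by a vanishing term, a packet error term and a pruning term, and traded this bound against latency. Later bounds allow more general sub-models [4], [5], and Shulgin and Richtárik in [6] computed the bias of sub-model training on quadratics.

For general noisy gradient methods, Tadić and Doucet in [7] bounded the oscillation of the loss, assuming vanishing step sizes and more derivatives than dimensions. Known lower bounds concern the gradient norm [8] or a persistent error level [9]. Ziyin *et al.* in [10] showed that suitable state-dependent noise can lead to a local maximum. To our knowledge, it was not known whether, or how fast, pruning and packet errors can raise a non-convex loss. Our contributions are as follows.

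1. For a common loss and fixed masks, we bound the excess loss under Assumptions 1–4 below. The only term that grows with the number of rounds contains *products* of pruning rates and packet error rates.
2. We prove that this term is attained up to a constant factor, for all admissible sample numbers, pruning rates, error rates and learning rates. The dimension of the example depends on these parameters and on the number of rounds.
3. We deduce that the guarantee of [1] has no counterpart for the loss that is uniform in the number of rounds and the dimension and vanishes with the two rates.

The construction borrows three ideas: the rectification of noise by a ratchet [11], Whitney's function that rises along a curve of critical points [12], and the use of a new coordinate for each unit of progress [8], [13]. The upper bound uses the known view of masked training as stochastic descent on an averaged masked loss [14].

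## II. System Model

A base station (BS) serves $I$ user equipments (UEs). UE $i$ has $K_i$ samples and share $w_i=K_i/K$, where $K=\sum_iK_i$. As in the aggregation rule of [1], all UEs evaluate the same loss $F:\mathbb R^n\to\mathbb R$.

### A. Pruning Model

UE $i$ has a fixed mask $P_i$, a diagonal 0–1 matrix that removes at most a fraction $\rho_i$ of the weights. In round $s$ it uploads $P_i\nabla F(P_iW_s)$. Only the retained coordinates are sent, which is the payload charged in the latency model of [1].

### B. Aggregation Model

Let $X_i=0$ if the packet of UE $i$ is in error, which has probability $q_i$, and let $X_i=1$ otherwise. These indicators are independent across UEs and rounds. From a deterministic $W_0$, the BS computes

$$
W_{s+1}=W_s-\eta g_s,\qquad g_s=\sum_i\alpha_iP_i\nabla F(P_iW_s),\qquad \alpha_i=\frac{w_iX_i}{\sum_jw_jX_j}. \tag{1}
$$

A round in which no packet arrives is called *empty*, and then all $\alpha_i=0$. We write $\bar\alpha_i=\mathbb E\alpha_i$ and $r_i=\sqrt{\rho_i}$, and define

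$$
\bar\rho=\sum_iw_i\rho_i,\qquad \bar r=\sum_iw_ir_i,\qquad \Lambda=\sum_iw_i^2\,q_i\,(\rho_i+\bar r^{\,2}). \tag{2}
$$

## III. Loss Growth and the Trade-off

### A. Growth Analysis

We use four assumptions.

**Assumption 1.** The gradient $\nabla F$ is $\beta$-Lipschitz, $F^*=\inf F$ is finite, and $0<\eta\le1/\beta$.

**Assumption 2.** For all $i$ and all rounds $s\le S$, we have $\|W_s-P_iW_s\|^2\le\rho_i\|W_s\|^2$ and $\mathbb E\|W_s\|^2\le D^2$.

**Assumption 3.** We have $I\ge2$, and for some $\tau\ge1$ every UE satisfies $q_i\le1/2$ and $K_i\ge K/(\tau I)$.

**Assumption 4.** Every weight is kept by at least $I/3$ UEs.

The first two correspond to the inequalities used in the proof in [1]. The third allows UEs with far more samples than average. The fourth bounds the coverage index of [4] from below. Throughout, $c,C$ are positive absolute constants, and $c_\tau,C_\tau$ are positive constants that depend only on $\tau$.

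**Theorem 1.** *Under Assumptions 1–4, iteration (1) satisfies*

$$
\mathbb EF(W_S)-F^*\le\underbrace{6\,(F(W_0)-F^*)}_{\text{initial model}}+\underbrace{C_\tau\beta D^2\bar\rho}_{\text{pruning alone}}+\underbrace{C_\tau\beta D^2(\eta\beta)^2\Lambda S}_{\text{pruning with packet errors}}. \tag{3}
$$

*Without Assumption 4, the same bound holds with $\bar r^{\,2}$ replaced by $\bar\rho$ in $\Lambda$.*

*Proof:* The proof is given in the Appendix. ∎

If no UE prunes, or if no packet is lost, then $\Lambda=0$ and (3) does not depend on $S$. Otherwise the last term grows linearly. Our main result is that this growth really occurs.

**Theorem 2.** *Fix $\beta,D>0$, $0<\eta\le1/\beta$, $S\ge1$, rates $\rho_i\in[0,1]$, and $K_i,q_i$ satisfying Assumption 3. There are a dimension $n$, a loss $F$, masks $P_i$ and a global minimizer $W_0$ of $F$ such that Assumptions 1–4 hold and*

$$
\mathbb EF(W_S)-F^*\ge c_\tau\,\beta D^2\min\{1,(\eta\beta)^2\Lambda S\}. \tag{4}
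$$

*The example also has the following properties.*

1. *For every $s\le S$, each $P_i$ removes weights of smallest magnitude in $W_s$, and $\nabla F(P_iW_s)$ vanishes on the removed coordinates.*
2. *For every $s\le S$, $\|\nabla F(P_iW_s)\|^2\le I\beta^2D^2$.*
3. *$\frac1S\sum_{s<S}\mathbb E\|\nabla F(W_s)\|^2\le\beta^2D^2\bar r^{\,2}$.*

*Proof:* The proof occupies Section IV. ∎

By property 1, the lower bound also holds if the UEs upload full gradients. It holds as well if they repeat magnitude pruning in every round, each breaking ties in its own fixed order. By property 2, the gradient assumption of [1] holds along the run with $\xi_1=I\beta^2D^2$ and $\xi_2=0$, when every sample loss equals $F$.

The pruning term in the bound of [1] is at least $2\beta^2D^2I\sum_iw_i^2\rho_i\ge2\beta^2D^2\bar r^{\,2}$. Hence, by property 3, the average squared gradient stays below that floor while the loss climbs.

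### B. Consequences for the Trade-off

Fix the system parameters. Let $\mathcal E(S)$ be the supremum of $\mathbb EF(W_S)-F^*$ over all dimensions, losses and masks satisfying Assumptions 1–4, with $W_0$ a global minimizer. Smoothness gives the trivial bound $\mathcal E(S)\le2\beta D^2$. The two theorems then yield the following.

**Corollary 1.** *Under Assumptions 1–4,*

$$
c_\tau\min\{1,(\eta\beta)^2\Lambda S\}\le\frac{\mathcal E(S)}{\beta D^2}\le C_\tau\min\{1,\bar\rho+(\eta\beta)^2\Lambda S\}.
$$

*The two sides have the same order whenever $(\eta\beta)^2\Lambda S\ge\bar\rho$.*

In the channel model of [1], every transmitting UE has $q_i>0$. Any allocation that saves latency by pruning therefore has $\Lambda>0$, and $\mathcal E(S)$ reaches order $\beta D^2$ however small the rates are. For $\varepsilon<c_\tau$, a guarantee $\mathcal E(S)\le\varepsilon\beta D^2$ requires $(\eta\beta)^2\Lambda S\le\varepsilon/c_\tau$. Conversely, it holds if $\bar\rho+(\eta\beta)^2\Lambda S\le\varepsilon/C_\tau$. Thus a worst-case design must choose the allocation together with the learning rate and the number of rounds.

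For equal UEs, $\Lambda=2\rho q/I$. The two impairments need not meet at the same UE. If only UE 1 prunes and only UE 2 loses packets, then $\Lambda=w_1^2w_2^2\rho_1q_2$.

## IV. Construction of the Worst-Case Loss

We first build a counter that gains loss whenever its input alternates slowly. We then attach counters of many sizes to one noisy coordinate. Finally, we let pruning and packet errors supply the noise. By the rescaling $F\mapsto\beta D^2F(\cdot/D)$, we may assume $\beta=D=1$ and $\eta\le1$.

### A. A One-Way Counter

We use the extension theorem of Azagra, Le Gruyer and Mudarra [15]. Let $E\subset\mathbb R^m$, and let $\phi:E\to\mathbb R$ and $G:E\to\mathbb R^m$ satisfy

$$
\phi(y')\le\phi(y)+\tfrac12\langle G(y)+G(y'),y'-y\rangle+\tfrac M4\|y'-y\|^2-\tfrac1{4M}\|G(y')-G(y)\|^2 \tag{5}
$$

for all $y,y'\in E$. Put $Q(y)=\inf_{y'\in E}\{\phi(y')+\langle G(y'),y-y'\rangle+\frac M2\|y-y'\|^2\}$, and let conv denote the convex envelope. Then

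$$\Phi=\mathrm{conv}\big(Q+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2$$

has an $M$-Lipschitz gradient, with $\Phi=\phi$ and $\nabla\Phi=G$ on $E$. If also $\|G\|^2\le2M\phi$ on $E$, then $Q\ge0$ and hence $\Phi\ge0$.

**Lemma 1.** *Let $0<\lambda<1$ and $T=\lceil192/(\lambda\eta)\rceil$. There are functions $\Phi_0,\Phi_1\ge0$ on some $\mathbb R^m$ with $56\lambda$-Lipschitz gradients, with $\Phi_0(0)=0$, and with $\Phi_1,\|\nabla\Phi_1\|\le57\lambda$, such that the following holds. For any inputs $a_s\in[0,1]$, the iteration*

$$y_0=0,\qquad y_{s+1}=y_s-\eta\big(\nabla\Phi_0(y_s)+a_s\nabla\Phi_1(y_s)\big)$$

*satisfies, for every $s\le S$:*

*(i) $y_s\ge0$ coordinatewise, $\|\nabla\Phi_0(y_s)\|\le\lambda$ and $\Phi_0(y_s)\ge c\lambda\|y_s\|^2$;*

*(ii) if the rounds before $s$ contain $k$ disjoint runs of $T$ rounds on which the input is constant and equal to $1,0,1,\dots$ in this order, then $\Phi_0(y_s)\ge\lambda k/32$.*

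*Proof:* **Scalar dynamics.** Let $p$ have period 8, with $p(t)=(1-|t-1|)_+-(1-|t-3|)_+$ on $[0,8]$. Define

$$f(a,t)=\lambda\big(a\,p(t)-\tfrac12p(t)_++\tfrac1{32}\big),\qquad t_0=\tfrac1{16},\qquad t_{s+1}=t_s+\eta f(a_s,t_s).$$

The function $f$ is bounded by $\lambda$ and is $\lambda$-Lipschitz in $t$, so each update is increasing in $t$. A point where $f\ge0$ for all inputs therefore cannot be crossed backwards. The point $t_0$ and all zeros of $p$ are of this kind.

We have $f(1,t)\ge\lambda/32$ on $[8j,8j+2]$ and $f(0,t)=\lambda/32$ on $[8j+2,8j+8]$. Since $T\eta\lambda/32\ge6$, the runs in (ii) carry $t_s$ successively to at least $2,8,10,16,\dots$. In particular $t_s\ge2k$. Also, $t_0\le t_s\le S+1$ for all $s\le S$.

**The curve.** Let $\mathbf e_0,\mathbf e_1,\dots$ be coordinate vectors. Define a unit-speed curve $\gamma$ on $[-1,S+2]$ with $\gamma(t_0)=0$ as follows. Its tangent equals $\mathbf e_j$ on $[8j-1,8j+5]$, and turns uniformly through a right angle to $\mathbf e_{j+1}$ on $[8j+5,8j+7]$. Then $\gamma'$ is 1-Lipschitz and has non-negative coordinates.

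For $\Delta=|t-t'|$, the vector $\gamma(t)-\gamma(t')$ has $\ell_1$-norm between $\Delta$ and $\sqrt2\Delta$. It has at most $\Delta/8+3$ non-zero coordinates, each of size at most 10. The Cauchy–Schwarz and Hölder inequalities, together with unit speed, give

$$\tfrac14\min\{\Delta,\Delta^2\}\le\|\gamma(t)-\gamma(t')\|^2\le15\min\{\Delta,\Delta^2\}. \tag{6}$$

**Data on the curve.** At $\gamma(t)$, for $t_0\le t\le S+1$, prescribe

$$G_0(t)=-\frac{\gamma(t+\eta f(0,t))-\gamma(t)}{\eta},\qquad \phi_0(t)=\int_{t_0}^t\langle G_0,\gamma'\rangle,$$

$$G_1(t)=-\lambda p(t)\gamma'(t),\qquad \phi_1(t)=\lambda-\lambda\int_0^tp.$$

Whenever $p(t)\ne0$, the curve is straight on $[t-1,t+1]$. Hence, for all $t$,

$$\gamma(t)-\eta\big(G_0(t)+aG_1(t)\big)=\gamma\big(t+\eta f(a,t)\big). \tag{7}$$

Both $G_0$ and $G_1$ are bounded by $\lambda$ and $\lambda$-Lipschitz. For $G_0$ this follows from $\|G_0'\|\le|f(0,t)|+|\partial_tf(0,t)|\le\lambda$.

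We have $\phi_0'=-f(0,t)$ where $p\neq0$, and $|\phi_0'|\le\lambda/32$ elsewhere. Thus $\phi_0'\ge\lambda(\frac12p_+-\frac1{32})$. Using $\int_0^tp_+\ge t/8-1/128$, we obtain

$$\phi_0(t)=\tfrac\lambda4(t-t_0)^2\ \ (t\le1),\qquad \phi_0(t)\ge\tfrac\lambda{64}\,t\ \ (t\ge1). \tag{8}$$

Since $G_0(t_0)=0$, this gives $\|G_0\|^2\le64\lambda\phi_0$. On one period, $\phi_1=\lambda(t-2)^2/2$ on $[1,3]$ and $\phi_1\in[\lambda/2,\lambda]$ elsewhere. Thus $\|G_1\|^2\le2\lambda\phi_1$.

**Extension.** For either pair $(\phi,G)$ we have $\phi'=\langle G,\gamma'\rangle$. With $d=\|\gamma(t')-\gamma(t)\|$, inequality (6) gives $\|G(t')-G(t)\|\le8\lambda d$ and

$$
\big|\phi(t')-\phi(t)-\langle G(t),\gamma(t')-\gamma(t)\rangle\big|=\Big|\int_t^{t'}\langle G-G(t),\gamma'\rangle\Big|\le2\lambda\min\{\Delta,\Delta^2\}\le8\lambda d^2.
$$

For $(\phi_1,G_1)$, also prescribe zero value and zero gradient at all points at distance at least 1 from $\gamma([t_0,S+1])$. The bounds $8\lambda d$ and $8\lambda d^2$ persist, because $\phi_1,\|G_1\|\le\lambda$.

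These two bounds imply (5) with $M=56\lambda$, so both pairs have non-negative extensions $\Phi_0,\Phi_1$. The bounds on $\Phi_1$ hold because it vanishes at distance 1 or more from the curve. By (7), $y_s=\gamma(t_s)$. Claims (i) and (ii) now follow from (6) and (8). ∎

### B. Converting Variance Into Loss

The variance of the aggregate may come from frequent small fluctuations, rare large ones, or any mixture of scales. The next lemma converts a fixed fraction of it into loss in every case. The term $\zeta_s$ allows the input to weaken during large excursions.

**Lemma 2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $u_s\in[0,R]$ be i.i.d. with mean $\mu$ and variance $\sigma^2>0$. There is a function $V\ge0$ on a Euclidean space, with $V(0)=0$ and a $\frac12$-Lipschitz gradient, such that the following holds. Consider*

$$v_0=0,\qquad v_{s+1}=v_s-\eta\nabla V(v_s)+\eta(u_s-\zeta_s)\mathbf e_0,\qquad 0\le\zeta_s\le\tfrac18(\kappa x_s-\mu)_+, \tag{9}$$

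*where $x_s=\langle v_s,\mathbf e_0\rangle$ and $u_s$ is independent of everything before round $s$. Then, for every $s\le S$, we have $v_s\ge0$ coordinatewise, $\|\nabla V(v_s)\|\le CR$, and*

$$\mathbb E\|v_s\|^2\le C(\mu^2+\eta^2\sigma^2s),\qquad \mathbb EV(v_s)\ge c\,\eta^2\sigma^2s. \tag{10}$$

*Proof:* **Construction.** Apply Lemma 1 with a small absolute constant $\lambda$. Set

$$\kappa=(\lambda/50000)^2,\qquad \epsilon=\kappa/8,\qquad \nu=\eta\sigma\sqrt T,\qquad x^*=\mu/\kappa,\qquad \tilde x=x-x^*.$$

Then $256\,\eta T\sqrt\kappa\le1$ and $\eta\sigma^2\le\nu^2\le C\eta\sigma^2$.

The points $x^*\pm\nu((1+\epsilon)^j-1)$, $j\ge0$, cut the line into closed cells $J$ of length $\ell_J=\epsilon(\nu+\mathrm{dist}(x^*,J))$. For each of the finitely many cells inside $[0,R/\kappa]$, choose a smooth non-decreasing $a_J$ that equals 0 to the left of $J$ and 1 to its right, with $|a_J'|\le C/\ell_J$ and $|a_J''|\le C/\ell_J^2$. For $v=(x,(y_J)_J)$, define

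$$V(v)=\frac\kappa2x^2+\sum_J\ell_J^2\Big[\Phi_0(y_J/\ell_J)+a_J(x)\,\Phi_1(y_J/\ell_J)\Big]. \tag{11}$$

The blocks $y_J$ are disjoint, and at most one $a_J$ varies at any $x$. Hence $\nabla V$ is $(\kappa+C\lambda)$-Lipschitz. We fix $\lambda$ so small that this constant is at most $\frac12$ and

$$0\le\partial_xV-\kappa x\le\epsilon(\nu+|\tilde x|). \tag{12}$$

Since $\partial_xV=0$ at $x=0$, we have $\kappa x\le\partial_xV\le x/2$ for $x\ge0$. By induction,

$$0\le x_s\le R/\kappa,\qquad x_{s+1}\ge(1-3\eta/4)x_s+\eta u_s. \tag{13}$$

Each $y_J/\ell_J$ is a counter with input $a_J(x_s)$. Lemma 1(i) and $\sum_J\ell_J\le R/\kappa$ give $v_s\ge0$, $\|\nabla V(v_s)\|\le CR$ and $V(v_s)\ge c\|v_s\|^2$.

**Norm bound.** Let $U=V-\mu x$. If $\zeta_s>0$, then $\partial_xU(v_s)\ge8\zeta_s$. Conditionally on $v_s$, smoothness therefore gives

$$\mathbb EU(v_{s+1})\le U(v_s)-\eta\|\nabla U\|^2+\tfrac{\eta^2}2\big(\tfrac{81}{64}\|\nabla U\|^2+\sigma^2\big)\le U(v_s)+\tfrac12\eta^2\sigma^2.$$

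Since $V\le2U+2\mu^2/\kappa$, the first bound in (10) follows.

**Early rounds.** Let $s'=\min\{s,\lceil1/\eta\rceil\}$. By (13), $x_s$ is at least $\eta/4$ times the sum of the last $s'$ inputs. Thus

$$\mathbb EV(v_s)\ge\tfrac\kappa{32}\big(\eta^2s'^2\mu^2+\eta^2s'\sigma^2\big).$$

This proves the second bound in (10) for $s\le1/\eta$. For larger $s$, the right side is at least $c(\mu^2+\eta\sigma^2)$. Put $s_0=\lceil2x^{*2}/(\eta\kappa\nu^2)\rceil$. Since $\eta^2\sigma^2(2s_0+130T)\le C(\mu^2+\eta\sigma^2)$, the bound holds for all $s\le2s_0+130T$.

**Second moment.** By (9) and (12),

$$\tilde x_{s+1}=(1-\eta\kappa)\tilde x_s+\eta(u_s-\mu)-\eta\delta_s,\qquad 0\le\delta_s\le\tfrac\kappa4(\nu+|\tilde x_s|). \tag{14}$$

Square (14), use $2\delta_s|u_s-\mu|\le\delta_s^2+(u_s-\mu)^2$, and then use convexity of the square. This gives

$$
\mathbb E\tilde x_{s+1}^2\le\mathbb E\big((1-\eta\kappa)|\tilde x_s|+2\eta\delta_s\big)^2+2\eta^2\sigma^2\le\big(1-\tfrac{\eta\kappa}2\big)\mathbb E\tilde x_s^2+\tfrac{\eta\kappa}2\nu^2+2\eta^2\sigma^2.
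$$

Hence $\mathbb E\tilde x_s^2\le e^{-\eta\kappa s/2}x^{*2}+\nu^2+4\nu^2/\kappa$. For $s\ge s_0$, it follows that

$$\|\tilde x_s\|_{L^2}\le3\nu/\sqrt\kappa,\qquad \|\kappa\tilde x_s+\delta_s\|_{L^2}\le4\sqrt\kappa\,\nu. \tag{15}$$

**Late rounds.** Let $s>2s_0+130T$. Window $k$ consists of the $T$ rounds starting at $s_k=s_0+64Tk$. At least $s/(258T)$ pairs of consecutive windows end before round $s$. Consider one such pair, $k$ and $k+1$.

By (15), the sum of the absolute drifts $\eta|\kappa\tilde x+\delta|$ over $64T$ rounds has $L^2$-norm at most $\nu$. The centered noise over these rounds has $L^2$-norm $8\nu$. Therefore $\|x_{s_{k+1}}-x_{s_k}\|_{L^2}\ge7\nu$. By Doob's inequality, the largest deviation of $x$ from its first value within a window has $L^2$-norm at most $3\nu$.

Let $L_k$ be the length of the gap between the intervals spanned by $x$ in the two windows, with $L_k=0$ if they overlap. The triangle inequality gives

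$$\|L_k\|_{L^2}\ge7\nu-3\nu-3\nu=\nu.$$

Put $m_k=\nu+|\tilde x_{s_k}|+|\tilde x_{s_{k+1}}|$, so that $\|m_k\|_{L^2}\le7\nu/\sqrt\kappa$. Every cell that meets the gap has length at most $\epsilon m_k$. One of the two outer quarters of the gap lies at distance at least $L_k/4$ from $x^*$. If $L_k\ge8\epsilon m_k$, this quarter contains a whole cell, whose length is at least $\epsilon L_k/4$. Consequently,

$$
\mathbb E\sum_{J\subset\text{gap }k}\ell_J^2\ge\frac{\epsilon^2}{16}\,\mathbb E\big(L_k^2-64\epsilon^2m_k^2\big)\ge\frac{\epsilon^2}{16}(1-49\kappa)\nu^2\ge\frac{\epsilon^2\nu^2}{32}.
$$

A cell $J$ inside a gap lies in $[0,R/\kappa]$, and its input is 0 on one window and 1 on the other. If $J$ lies in $n_J$ gaps, there are thus $n_J$ windows on which its input is $1,0,1,\dots$ in this order. Lemma 1(ii) gives

$$\mathbb EV(v_s)\ge\frac\lambda{32}\,\mathbb E\sum_Jn_J\ell_J^2\ge c\,\frac{\nu^2s}{T}=c\,\eta^2\sigma^2s. \qquad ∎$$

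### C. Fluctuations of the Aggregation Weights

Let $A_j=\{j\}$ for $1\le j\le I$, and let $A_0=\{i:r_i\ge\bar r/2\}$. Define $Y_j=\sum_{i\in A_j}\alpha_ir_i$ and

$$\Sigma=\sum_{j=0}^I\mathrm{Var}\big(Y_j\mid\text{the round is not empty}\big).$$

**Lemma 3.** *Under Assumption 3:*

*(i) $w_i/2\le\bar\alpha_i\le\|\alpha_i\|_{L^4}\le5\tau w_i$;*

*(ii) for any fixed vectors $d_i$,*

$$\mathbb E\Big\|\sum_i(\alpha_i-\bar\alpha_i)d_i\Big\|^2\le C_\tau\sum_jw_j^2q_j\Big(\|d_j\|+\sum_iw_i\|d_i\|\Big)^2;$$

*(iii) $\Sigma\ge\Lambda/32$.*

*Proof:* (i) For $i\ne j$, put $Z_{ij}=w_i+\sum_{l\ne i,j}w_lX_l$. This variable stochastically dominates $(1+N)/(\tau I)$, where $N\sim\mathrm{Bin}(I-2,\frac12)$. Moreover,

$$\mathbb E(1+N)^{-4}\le24\,\mathbb E\prod_{l=1}^4(N+l)^{-1}\le\frac{384}{(I-1)I(I+1)(I+2)}\le\frac{384}{I^4}.$$

Thus $\|1/Z_{ij}\|_{L^4}\le5\tau$. The claim follows from $w_iX_i\le\alpha_i\le w_i/Z_{ij}$.

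(ii) Let $\hat d$ be the value of $\sum_i\alpha_id_i$ when $X_j$ is set to 0, so that $\|\hat d\|\le\sum_{i\ne j}w_i\|d_i\|/Z_{ij}$. Setting $X_j$ to 1 changes the sum by

$$\Delta_j=\frac{w_j(d_j-\hat d)}{w_j+\sum_{l\ne j}w_lX_l}.$$

The Cauchy–Schwarz inequality gives $\|\Delta_j\|_{L^2}\le5\tau w_j(\|d_j\|+5\tau\sum_iw_i\|d_i\|)$. The Efron–Stein inequality [16] bounds the variance by $\sum_jq_j(1-q_j)\mathbb E\|\Delta_j\|^2$.

(iii) In a non-empty round, $\alpha_j=0$ has probability at least $q_j/2$, and $\alpha_j\ge w_j$ has probability at least $1/2$. So the term $j\ge1$ of $\Sigma$ is at least $w_j^2q_j\rho_j/4$.

Next, let $H=\sum_{i\in A_0}w_iX_ir_i$, for which $\mathbb EH\ge\bar r/4$. Condition on values of $(X_i)_{i\in A_0}$ with $H>0$. The round is then non-empty, and the other indicators remain independent. For $j\notin A_0$, changing $X_j$ from 1 to 0 raises $Y_0$ by at least $Hw_j$. Projecting on the orthogonal variables $X_j-\mathbb EX_j$ shows that the conditional variance is at least $H^2\sum_{j\notin A_0}w_j^2q_j(1-q_j)$.

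Hence the term $j=0$ of $\Sigma$ is at least $\frac{\bar r^2}{32}\sum_{j\notin A_0}w_j^2q_j$. Since $\bar r^{\,2}\le4\rho_j$ for $j\in A_0$, the claim follows. ∎

### D. Proof of Theorem 2

If $\Lambda=0$, take $F=0$, $W_0=0$ and no pruning. Otherwise, replace each $\rho_i$ by a rational number in $[\rho_i/4,\min\{\rho_i,1/4\}]$. This lowers $\Lambda$ by a factor of at most 4 and does not raise $\bar r$.

**Ratchets.** Let $\theta=\theta_0/\max\{1,\eta^2\Sigma S\}^{1/2}$, where $\theta_0\le\kappa/(40\tau)$ is a small constant that depends only on $\tau$. Discard the indices $j$ whose term in $\Sigma$ is zero. For each remaining $j$, let $V_j$ be the function of Lemma 2 for the law of $\theta Y_j$ in a non-empty round, with $R=\theta$. Write $\mu_j$ for the mean of this law, $v^j$ for the argument of $V_j$, and $x^j$ for its first coordinate. Let $v=(v^j)_j$.

**Masks.** Take $n$ large, and let every weight of $W_0$ equal $1/(2\sqrt n)$. One fifth of the weights store $v$ as an offset from this value, padded with unused coordinates. The other weights form a vector $z$, which we split into two halves.

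Split the UEs into two groups of size at least $I/3$, and assign one half of $z$ to each group. UE $i$ removes a set $M_i$ of density $5\rho_i/2\le5/8$ in its half. The densities are rational. For suitable $n$, we can therefore choose the sets in each half to be independent events under the uniform measure. Then Assumption 4 holds, $|M_i|=\rho_in$, and $|M_i\setminus M_l|\ge\frac38\rho_in$ for $l\ne i$.

Let $z^0$ be the initial value of $z$, and let $z^i$ be its version pruned by UE $i$. For $r_i>0$, we get

$$\|z^i-z^0\|=r_i/2,\qquad \|z^i-z^l\|>\tfrac14\max\{r_i,r_l\}\quad(1\le l\le I,\ l\ne i).$$

The balls of radius $r_i/8$ about these $z^i$ are therefore disjoint, and none contains $z^0$.

**Loss.** Fix smooth functions $\chi,\omega$ with values in $[0,1]$. Let $\chi=1$ on $[0,\frac1{16}]$ and $\chi=0$ beyond $\frac18$. Let $\omega=1$ on $[0,1]$ and $\omega=0$ outside $[-1,2]$. Define

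$$
F(W)=\sum_jV_j(v^j)+\theta\sum_{i:\,r_i>0}r_i^2\,\chi\Big(\frac{\|z-z^i\|}{r_i}\Big)\sum_{j:\,i\in A_j}\int_{x^j/r_i}^\infty\omega . \tag{16}
$$

Then $F\ge0=F(W_0)$, so $W_0$ is a global minimizer. The terms of the sum over $i$ have disjoint supports. Each has Hessian norm at most $C\theta$, because a UE belongs to at most two of the sets $A_j$. For small $\theta_0$, the gradient of $F$ is thus 1-Lipschitz.

**Dynamics.** At $z=z^i$, the $z$-gradient of $F$ vanishes. So $z$ stays at $z^0$, and the masks remove only zero entries of the gradients. In a non-empty round $\sum_i\alpha_i=1$, and block $j$ follows (9) with $u=\theta Y_j$ and

$$\zeta=\theta\sum_{i\in A_j}\alpha_ir_i\big(1-\omega(x^j/r_i)\big).$$

We check the condition on $\zeta$ inductively, with $x^j\ge0$. Let $\underline r_j=\min_{i\in A_j}r_i$. We have $\mu_j\le20\tau\theta\,\underline r_j$: this is immediate for $j\ge1$ and follows from Lemma 3(i) for $j=0$. If $x^j\le\underline r_j$, then $\zeta=0$. Otherwise $\mu_j\le\kappa x^j/2$. Only UEs with $r_i<x^j$ contribute to $\zeta$, so

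$$0\le\zeta\le\theta x^j\le(\kappa x^j-\mu_j)/8.$$

Lemma 2 therefore applies to every block, with time counted in non-empty rounds.

The number of non-empty rounds among the first $S$ has mean at least $S/2$. The pattern of empty rounds is independent of the successive outcomes of the non-empty rounds. Also $\sum_j\mu_j^2\le2\theta^2$. For $s\le S$ and small $\theta_0$, (10) gives

$$\mathbb E\|v_s\|^2\le C\theta^2(2+\eta^2\Sigma S)\le\tfrac14,\qquad \mathbb EF(W_S)\ge c\,\theta^2\eta^2\Sigma S=c\,\theta_0^2\min\{1,\eta^2\Sigma S\}.$$

The second inequality and Lemma 3(iii) prove (4). The first inequality and $\|W_0\|=1/2$ give $\mathbb E\|W_s\|^2\le1$.

**Remaining properties.** Since $v_s\ge0$, every weight is at least $1/(2\sqrt n)$, and the removed weights equal this value. This proves property 1 and the rest of Assumption 2. By Lemma 2, $\|\nabla F(P_iW_s)\|^2\le C(I+1)\theta^2\le I$, which is property 2.

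In a non-empty round, $\|g_s-\nabla F(W_s)\|\le\sqrt2\,\theta\sum_i\alpha_ir_i$, and smoothness gives

$$F(W_{s+1})\le F(W_s)-\tfrac\eta2\|\nabla F(W_s)\|^2+\tfrac\eta2\|g_s-\nabla F(W_s)\|^2.$$

Sum over rounds, and use $F(W_S)\ge F(W_0)$ and Lemma 3(i). Each round is non-empty with probability at least $1/2$, independently of $W_s$. The average squared gradient is therefore at most $100\tau^2\theta^2\bar r^{\,2}\le\bar r^{\,2}$, which is property 3. ∎

## V. Conclusion

Under Assumptions 1–4, with a common loss and fixed masks, the worst-case loss of pruned FL grows at a rate of order $\beta D^2(\eta\beta)^2\Lambda$ per round until it reaches order $\beta D^2$. Pruning makes the uploaded gradients differ, packet errors turn this difference into noise, and a non-convex loss can store the energy of that noise. A bound on the average squared gradient does not detect this process.

The result has three limits. It is a worst-case statement, with a very small lower constant and a dimension that grows with $S$, so it does not predict the behavior of typical networks. The two bounds need not match while $(\eta\beta)^2\Lambda S<\bar\rho$. Finally, the upper bound does not cover masks that change during training.

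## Appendix: Proof of Theorem 1

Assume $F^*=0$, and define $\bar F(W)=\sum_i\bar\alpha_iF(P_iW)$. Condition on $W_s=W$ and write $g=g_s$, so that $\mathbb Eg=\nabla\bar F(W)$. Put

$$a_k=\sum_i\alpha_i(P_i)_{kk}\in[0,1],\qquad d_i=P_i\big(\nabla F(P_iW)-\nabla F(W)\big),\qquad b=\sum_i\alpha_id_i,$$

and let $\bar a_k,\bar b$ be the means of $a_k,b$. Then $\|d_i\|\le\beta r_i\|W\|$, and the $k$-th coordinate of $g$ is $g_k=a_k\partial_kF+b_k$. Coordinates kept by no UE never move and are omitted below.

Applying smoothness to each $F(P_i\,\cdot)$ gives

$$\mathbb E\bar F(W-\eta g)\le\bar F(W)-\eta\|\nabla\bar F\|^2+\frac{\beta\eta^2}2\sum_k\bar a_k\,\mathbb Eg_k^2. \tag{17}$$

Since $\partial_k\bar F=\bar a_k\partial_kF+\bar b_k$, we can write

$$g_k=\frac{a_k}{\bar a_k}\partial_k\bar F+N_k,\qquad N_k=(b_k-\bar b_k)-(a_k-\bar a_k)\frac{\bar b_k}{\bar a_k}.$$

From $\mathbb Ea_k^2\le\bar a_k$, we get $\bar a_k\mathbb Eg_k^2\le2(\partial_k\bar F)^2+2\bar a_k\mathbb EN_k^2$. As $\eta\beta\le1$, the descent term in (17) absorbs the first part. Hence

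$$\mathbb E\bar F(W-\eta g)-\bar F(W)\le2\beta\eta^2\Big(\mathbb E\|b-\bar b\|^2+\sum_k\mathrm{Var}(a_k)\frac{\bar b_k^2}{\bar a_k}\Big). \tag{18}$$

Lemma 3(ii) gives $\mathbb E\|b-\bar b\|^2\le C_\tau\beta^2\|W\|^2\Lambda$ and $\mathrm{Var}(a_k)\le C_\tau\sum_jw_j^2q_j$. Lemma 3(i) gives $\|\bar b\|\le5\tau\beta\|W\|\bar r$ and, with Assumption 4, $\bar a_k\ge1/(6\tau)$. The right side of (18) is thus at most $C_\tau\eta^2\beta^3\|W\|^2\Lambda$.

Without Assumption 4, the Cauchy–Schwarz inequality gives

$$\sum_k\bar b_k^2/\bar a_k\le\sum_i\bar\alpha_i\|d_i\|^2\le5\tau\beta^2\|W\|^2\bar\rho,$$

which replaces $\bar r^{\,2}$ by $\bar\rho$ in $\Lambda$. In either case, summing over rounds yields

$$\mathbb E\bar F(W_S)\le\bar F(W_0)+C_\tau\beta D^2(\eta\beta)^2\Lambda S. \tag{19}$$

It remains to compare $\bar F$ with $F$. Smoothness and $\|\nabla F\|^2\le2\beta F$ imply $F(W')\le2F(W)+\beta\|W'-W\|^2$ for all $W,W'$. Apply this between a model and each of its pruned versions, and note that $\frac34\le\sum_i\bar\alpha_i\le1$. We obtain

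$$\bar F(W_0)\le2F(W_0)+5\tau\beta D^2\bar\rho,\qquad \tfrac34\,\mathbb EF(W_S)\le2\,\mathbb E\bar F(W_S)+5\tau\beta D^2\bar\rho.$$

Together with (19), these inequalities prove (3). ∎
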